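# Estimating Hidden Regulatory Layers by Network Component Analysis: Existence and Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Network Component Analysis (NCA) fits a data matrix by a product $AP$, where the zeros of $A$ are prescribed by a regulatory network. Its theory describes when a noiseless product can be factored uniquely, but takes for granted that noisy data have a best fit. We ask whether they do. For real data, gaussian noise, and at least as many samples as regulators, the following results are proved: I) If no gene has more than two regulators, the maximum likelihood estimate exists with probability one. II) There is an identifiable network with at most three regulators per gene for which the estimate fails to exist on an open set of data. Such an open set remains however many samples and genes are added. III) In every identifiable network in which some gene has more than one regulator, the estimated activities have no mean once the columns of $A$ are normalized. Their bias is therefore undefined at every positive noise level.

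## Index Terms

System identification, Network models, Maximum likelihood estimation, Sparse matrix factorization.

## I. INTRODUCTION

Expression assays record the outputs of a regulatory network, while the activities of the transcription factors that drive it remain hidden. Network Component Analysis [1], [2] recovers these activities from one piece of prior knowledge: the list of regulators that may act on each gene. The data are approximated by a product $AP$, where $A$ holds the control strengths and $P$ holds the activities.

Work on the method has followed two lines. The first concerns identifiability, that is, uniqueness of the factorization of noiseless data [1]–[3]. The second concerns estimation. Boscolo, Sabatti, Liao and Roychowdhury [2] show that alternating least squares seeks stationary points of the gaussian likelihood, and they relate the biases of the maximum likelihood (ML) estimates of $A$ and $P$. Tran *et al.* [4] regularize the iteration to improve its numerical behavior. These works do not show that the likelihood has a maximum, or that the biases are defined.

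Related approximation problems suggest conflicting answers. An open set of real tensors has no best rank-two approximation [5]. Over the complex numbers, on the other hand, a best approximation from the image of any polynomial map exists for almost all data [6, Cor. 4.6]. The closest work is that of Le, Riccietti and Gribonval [7], [8], who prescribe zeros in both factors of a real matrix product. They give examples in which the infimum is not attained, and leave open whether such data always form a null set [7, Sec. 2]. NCA would seem to be a favorable case, since one factor is free and the factorization is generically unique.

In this paper, we show that the answer depends on the fan-in, the number of regulators of a gene. In Section III, we prove almost sure existence for all networks of fan-in at most two. In Section IV, we construct an identifiable network of fan-in three for which existence fails with positive probability. This also answers the question of [7] in the negative, even when one factor is unconstrained. In Section V, we determine exactly which identifiable networks give estimated activities with a finite mean. All results assume at least as many samples as regulators, as the identifiability theorems of [2] do.

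Several ingredients have precedents. The observation that a real cusp is the nearest point to an open set of data appears in [6]. Encoding arithmetic by incidences goes back to von Staudt and Mnëv [9]. The nested clusters of Appendix A are those of Fulton and MacPherson [10]; see [11] for their relation to configurations of points and lines indexed by a graph. The absence of moments is classical for the ML slope of a linear functional relationship [12].

## II. THE MODEL

A network has $L\ge2$ regulators and $N$ genes. Gene $i$ has a non-empty set $S_i\subseteq\{1,\dots,L\}$ of regulators, and the *fan-in* of the network is $\max_i|S_i|$. Let $\mathcal A$ be the space of real $N\times L$ matrices with $a_{ij}=0$ for $j\notin S_i$. As in [2, Sec. IV], no signs are imposed. The data are

$$E=AP+\Gamma,\qquad A\in\mathcal A,\quad P\in\mathbb R^{L\times M}, \tag{1}$$

where the entries of $\Gamma$ are independent zero-mean gaussians with known variances $\sigma_{nm}^2>0$. **We assume $M\ge L$ throughout.**

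*Definition 1 (Identifiable Network):* A matrix $A\in\mathcal A$ is *non-redundant* if, for each $j$, its rows $i$ with $j\notin S_i$ have rank $L-1$. A network is *identifiable* if $\mathcal A$ contains such a matrix, in which case almost every matrix of $\mathcal A$ is non-redundant.

A non-redundant $A$ has rank $L$. Up to scale, its column $a_j$ is the only vector of its column space that is supported on the targets of $j$. Hence, when $P$ has full row rank, $AP$ determines both factors up to diagonal scaling [1].

Put

$$\mathcal M=\{AP: A\in\mathcal A,\ P\in\mathbb R^{L\times M}\},\qquad \|F\|^2=\sum_{n,m}f_{nm}^2/\sigma_{nm}^2 .$$

The associated inner product is written $\langle\cdot,\cdot\rangle$, and $|\cdot|$ is the unweighted Euclidean norm.

*Definition 2 (ML Estimate):* An ML estimate is a pair $(\hat A,\hat P)$, with $\hat A\in\mathcal A$, that minimizes $\|E-\hat A\hat P\|$.

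The closure $\overline{\mathcal M}$ always has a point nearest to $E$. An ML estimate exists exactly when some such point lies in $\mathcal M$. We measure the size of a factorization by the scale-free quantity

$$\kappa(A,P)=\max_j|a_j|\,|p_j|, \tag{2}$$

where $p_j$ is the $j$th row of $P$. If no ML estimate exists, then $\kappa\to\infty$ along every minimizing sequence. Otherwise a rescaled subsequence would converge to a minimizer.

## III. AN EXISTENCE CRITERION

The set $\mathcal M$ need not be closed. Consider three genes with regulator sets $\{1\}$, $\{2\}$ and $\{1,2\}$. For independent vectors $p$ and $h$, the matrix with rows $p$, $p+th$, $h$ belongs to $\mathcal M$ for $t\ne0$, but not for $t=0$. In this example the missing matrices are approached from two opposite sides, and noisy data almost never select them. This conclusion holds for every network of fan-in two.

*Theorem 1 (Almost Sure Existence):* If the fan-in is at most two and $M\ge L$, then an ML estimate exists for all $E$ outside a set of Lebesgue measure zero.

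The proof is given in Appendix A. Identifiability is not required, and the data need not have been generated by the hypothesized network.

## IV. IDENTIFIABLE NETWORKS WITHOUT AN ML ESTIMATE

Let $\mathcal W=\{2,4,6,12,18,36,54,81,108,162\}$, and consider the following nine identities of the form $w=w'+w''$:

$$\begin{gathered}4=2+2,\quad 6=4+2,\quad 12=6+6,\quad 18=12+6,\quad 36=18+18,\\ 54=36+18,\quad 108=54+54,\quad 162=108+54,\quad 162=81+81.\end{gathered} \tag{3}$$

*Definition 3 (The Network $\mathcal N_0$):* There are 30 regulators. Two are the *hubs* $u$ and $v$. The other 28 are a regulator $d_w$ for each $w\in\mathcal W$ and a pair of regulators $m,z$ for each identity in (3). There are 85 genes:

- 30 *basis genes*, one for each regulator, with regulator sets $\{u\}$, $\{v\}$, and $\{u,v,j\}$ for each non-hub $j$;
- 55 *control genes*, listed in Table I.

**TABLE I.** The control genes. The first line is used for each $w\in\mathcal W$. The other five are used for each identity $w=w'+w''$, with its own pair $m,z$.

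| Regulator set | Quantity determined by the gene |
|---|---|
| $\{d_w\}$ | $y_{d_w}/x_{d_w}$ |
| $\{v,m,d_w\}$ | $x_m/x_{d_w}$ |
| $\{v,z,d_{w''}\}$ | $x_z/x_{d_{w''}}$ |
| $\{u,m,d_{w'}\}$ | $y_m/y_{d_{w'}}$ |
| $\{u,z\}$ | $y_z$ |
| $\{m,z\}$ | $x_zy_m/x_m$ |

The second column explains the construction. If $g_j$ is the expression profile of the basis gene of $j$, then the activity of a non-hub $j$ is proportional to $g_j+x_jg_u+y_jg_v$. Fixing the listed quantities forces $x_{d_{81}}^2$ to be proportional to $x_{d_2}^{81}$. This produces a cusp at infinite $x_{d_2}$, which can be approached from one side only.

*Definition 4 (Extension):* An *extension* of $\mathcal N_0$ is obtained by adding any number of regulators and genes, possibly none. The new genes may have arbitrary regulator sets, provided that each new regulator is the only regulator of some new gene. The original genes keep their regulator sets.

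*Theorem 2 (Non-Existence):* For every extension of $\mathcal N_0$, every $M\ge L$ and every choice of the variances, the following hold.

i) Every $A\in\mathcal A$ whose permitted entries are all non-zero is non-redundant.

ii) There is a non-empty open set of data $E$ for which no ML estimate exists.

iii) There are pairs $(A_\sigma,P_\sigma)$, $\sigma>0$, with $A_\sigma$ non-redundant and $P_\sigma$ of full row rank, whose products converge to a matrix of rank $L$ as $\sigma\to0$, and for which

$$\liminf_{\sigma\to0}\ \Pr\{\text{no ML estimate exists for }E=A_\sigma P_\sigma+\sigma\Gamma\}\ \ge\ \tfrac12 .$$

The proof is given in Appendix B. Since $\mathcal N_0$ has fan-in three, the bound in Theorem 1 is sharp. By (ii), failure has positive probability for all true parameters. For $k$ disjoint copies of $\mathcal N_0$, the problem splits into independent blocks, and the bound in (iii) becomes $1-2^{-k}$.

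Collecting more samples or assaying more genes can restore identifiability [2, Sec. V-C]. Theorem 2 shows that neither restores almost sure existence. For example, if $L\ge30$ and every non-empty set of at most three regulators is the regulator set of some gene, then the network is an extension of $\mathcal N_0$.

## V. MOMENTS OF THE ML ESTIMATE

Even when it exists almost surely, the estimate need not have an expectation.

*Theorem 3 (Moment Criterion):* Consider an identifiable network with $M\ge L$, and let $E$ follow (1) with arbitrary true parameters.

i) If the fan-in is one, an ML estimate always exists, and $\kappa(\hat A,\hat P)$ has finite moments of all orders.

ii) If the fan-in is at least two, there is $c>0$ with the following property. For all large $t$, with probability at least $c/t$, an ML estimate exists and every ML estimate has $\kappa(\hat A,\hat P)>t$.

The proof is given in Appendix C. In case (ii), integrating the tail shows that $\kappa$ has infinite mean, conditionally on existence. Thus $\hat P$ has no mean when the columns of $\hat A$ have unit length, and $\hat A$ has no mean when the rows of $\hat P$ have unit length. Under either convention, the two expectations compared in [2, App. B] are not both defined.

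Moreover, $|\hat A|^2+|\hat P|^2\ge2\kappa$. The total mean square error of the factors is therefore infinite under every scaling convention.

## VI. DISCUSSION

For identifiable networks with $M\ge L$, there are three regimes:

| Fan-in | Existence of the ML estimate | Mean of $\kappa$ |
|---|---|---|
| 1 | always | finite |
| 2 | almost surely | infinite |
| 3 or more | can fail on an open set | infinite |

These results are compatible with the accurate reconstructions reported in [2]. Fix a non-redundant $A$ and a $P$ of full row rank. For matrices of $\mathcal M$ near $AP$, the normalized columns of the first factor stay near those of $A$, up to sign. Hence $\kappa$ stays bounded and $\mathcal M$ is closed near $AP$, so the failure probability tends to zero with the noise. The parameters in Theorem 2(iii) necessarily become ill-conditioned. The medians and percentiles used in [2] are meaningful summaries of the error, whereas its expected square is infinite for the exact ML estimate.

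We have not characterized the networks of fan-in three for which existence fails, and we have not treated $M<L$.

## APPENDIX

We use the following standard facts about semialgebraic sets [13]. They are closed under first-order definitions and admit semialgebraic choice functions. A semialgebraic set of positive measure has an interior, and a semialgebraic map on an open set is $C^1$ on a dense open subset. A semialgebraic set contains a smooth manifold of its own dimension, which is also the dimension of its Zariski closure. Dimensions add along fibers of constant dimension.

### A. Proof of Theorem 1

For an affine matrix-valued function $\Psi$, let $\dot\Psi$ denote its linear part.

*Lemma 1 (Lines Through a Typical Fit):* Let $\mathcal B\subseteq\mathbb R^{N\times M}$ be semialgebraic of positive measure, and fix finitely many affine matrix-valued functions $\Psi$ on $\mathbb R^{N\times M}$. Some $E\in\mathcal B$ has a nearest point $F\in\overline{\mathcal M}$ with the following property. For every line $F+\mathbb RD\subseteq\overline{\mathcal M}$ and every listed $\Psi$,

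$$\dot\Psi(D)\ker\Psi(F)\subseteq\operatorname{im}\Psi(F). \tag{4}$$

*Proof:* Choose a nearest point $\nu(E)$ semialgebraically. On some non-empty open $O\subseteq\mathcal B$, the map $\nu$ is $C^1$ of constant rank $r$, and each $\Psi\circ\nu$ has constant matrix rank. After shrinking $O$, the image $Z=\nu(O)$ is an $r$-dimensional manifold, and the fibers are manifolds of dimension $NM-r$.

Fix $E\in O$ and put $F=\nu(E)$. For every $E'$ in the fiber over $F$, minimality gives $E'-F\perp T_FZ$ and $E'-F\perp D$. By dimension, these vectors $E'-F$ fill an open subset of $(T_FZ)^\perp$. Hence $D\in T_FZ$.

Take a $C^1$ curve $F(t)$ in $Z$ through $F$ with velocity $D$. Since the rank of $\Psi(F(t))$ is constant, each $y\in\ker\Psi(F)$ extends to a $C^1$ curve with $\Psi(F(t))y(t)=0$. Differentiation gives (4). ∎

A *hierarchy* $T$ is a family of non-empty sets of regulators, called clusters, that contains all singletons and in which any two members are nested or disjoint. Its maximal clusters are its *roots*, and $r(j)$ is the root containing $j$. Each non-singleton cluster is partitioned into at least two *children*, its maximal proper subclusters.

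Let $\mathcal M_T$ consist of the matrices whose rows $f_i$ satisfy, for some row vectors $x_C\in\mathbb R^M$, $C\in T$,

$$f_i\in\begin{cases}\operatorname{span}(x_{r(j)}) & S_i=\{j\},\\ \operatorname{span}(x_{r(j)},x_{r(l)}) & S_i=\{j,l\},\ r(j)\ne r(l),\\ \operatorname{span}(x_{r(j)},x_Q-x_{Q'}) & S_i=\{j,l\},\ r(j)=r(l).\end{cases} \tag{5}$$

In the last case, $Q\ni j$ and $Q'\ni l$ are children of the smallest cluster containing both regulators. If $T$ consists of singletons only, then $\mathcal M_T=\mathcal M$.

*Lemma 2 (The Closure):* If the fan-in is at most two, then $\overline{\mathcal M}=\bigcup_T\mathcal M_T$.

*Proof:* Given $T$ and the vectors $x_C$, put $p_j(t)=\sum_{C\ni j}t^{h(C)}x_C$, where $h(C)$ is the depth of $C$ and roots have depth zero. As $t\to0$, we have $p_j\to x_{r(j)}$ and $t^{-h(Q)}(p_j-p_l)\to x_Q-x_{Q'}$. Thus $\mathcal M_T\subseteq\overline{\mathcal M}$.

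Conversely, let $F$ be the limit of a sequence of products $AP$. Since $M\ge L$, we may take each $P$ of full row rank. After rescaling and passing to a subsequence, its rows converge to unit vectors, any two of which are equal or independent. The classes of equal limits are the roots, and the limits are their vectors. Rescale once more so that $p_j\cdot x_{r(j)}=1$.

For each non-singleton cluster $C$ already constructed, fix $j_0\in C$ and pass to a subsequence along which the vectors

$$\frac{p_j-p_{j_0}}{\max_{l\in C}|p_l-p_{j_0}|},\qquad j\in C,$$

converge. The limits take at least two values. Their level sets are the children of $C$, and the limits are the vectors of these children. These vectors are orthogonal to the vector of the root.

The vectors listed in each case of (5) are now independent, and they are limits of bases of $\operatorname{span}(p_j:j\in S_i)$. Hence $F$ satisfies (5). ∎

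Suppose now that the semialgebraic set $\mathcal B$ of data without an ML estimate has positive measure. For disjoint non-empty sets $C_1,\dots,C_k$ of regulators, let $F_a$ be the submatrix of $F$ formed by the genes with no regulator in $C_a$. Define

$$\Psi(F)(y_1,\dots,y_k)=\Big(F_1y_1,\dots,F_ky_k,\ \sum_ay_a\Big),\qquad y_a\in\mathbb R^M. \tag{6}$$

Apply Lemma 1 to all these functions and to $\Psi(F)=F$. The resulting $F$ is not in $\mathcal M$. Choose $T$ with $F\in\mathcal M_T$ and with as few clusters as possible. Some root $C$ has children $C_1,\dots,C_k$, with $k\ge2$. We obtain a contradiction by showing that $F\in\mathcal M_{T'}$, where $T'=T\setminus\{C\}$.

*1) The vectors can be taken independent.* Condition (5) involves the vectors of siblings only through their differences. We may therefore assign zero to one child of each non-singleton cluster, and in particular set $x_{C_1}=0$. Exactly $L$ vectors remain. Let $X$ have these as its rows.

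The coefficients in (5) give $F=A'X$, where $A'X'\in\mathcal M_T$ for every $L\times M$ matrix $X'$. If $\ker F=0$, then $M=L$ and $X$ is invertible. Otherwise, apply (4) with $\Psi(F)=F$ and $D=A'X'$. Since $X'$ is arbitrary, $A'$ and $F$ have the same column space. Multiplication by $X$ is then injective on the row space of $A'$. Since $M\ge L$, we can redefine it on a complement so that $X$ has full row rank, without changing $F$.

*2) Splitting the root.* Write each row of $F$ as a linear combination as in (5). Whenever a regulator $j$ lies in $C_a$, replace the occurrence of $x_{r(j)}$ by $x_C+\lambda x_{C_a}$, and do the same for $l$. This gives a line $F(\lambda)=F+\lambda D$. For $\lambda\ne0$ it lies in $\mathcal M_{T'}$, with vectors $x_C+\lambda x_{C_a}$ on the new roots.

Let $z,z_2,\dots,z_k$ be the columns of a right inverse of $X$ that correspond to $x_C,x_{C_2},\dots,x_{C_k}$. Put

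$$y_1(\lambda)=\lambda z-\sum_{a\ge2}z_a,\qquad y_a(\lambda)=z_a\quad(a\ge2).$$

Then $y_a(\lambda)$ annihilates the vector of every cluster of $T'$ disjoint from $C_a$. With $\Psi$ as in (6), it follows that

$$\Psi(F(\lambda))\,y(\lambda)=(0,\dots,0,\lambda z).$$

Differentiating at zero and using (4), we find $(0,\dots,0,z)\in\operatorname{im}\Psi(F)$. Thus $z=\sum_aw_a$ with $F_aw_a=0$. Since $x_Cz=1$, there are an index $a$ and a vector $w$ with

$$F_aw=0,\qquad x_Cw=1 .$$

*3) Removing the root.* Translate the vectors of the children of $C$ so that $x_{C_a}=0$, and put $\rho(x)=x-(xw)x_C$. Define vectors on $T'$ by

$$x'_{C_a}=x_C,\qquad x'_Q=x_Q\ \ (Q\subsetneq C_a),\qquad x'_Q=\rho(x_Q)\ \ (Q\cap C_a=\emptyset).$$

We check (5) for $T'$ and $x'$.

- If $S_i\subseteq C_a$, the permitted subspace is unchanged.
- If $S_i$ has one regulator in $C_a$ and one in another root $Q$ of $T'$, the old subspace is $\operatorname{span}(x_C,x_Q)$. It equals the new one, $\operatorname{span}(x_C,\rho(x_Q))$.
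- If $S_i\cap C_a=\emptyset$, then $f_i=\rho(f_i)$. Since $\rho(x_C)=0$, the map $\rho$ carries the old subspace into the new one.

Hence $F\in\mathcal M_{T'}$, contrary to the choice of $T$. ∎

### B. Proof of Theorem 2

For each added regulator, choose a gene that it alone regulates, and call this its basis gene.

*1) Identifiability.* For each $j$ we exhibit $L-1$ genes, not regulated by $j$, whose rows form a triangular matrix with non-zero diagonal. For $j\ne u,v$, take the basis genes of the other regulators. For $j=u$, take the genes of types $\{v\}$, $\{d\}$, $\{v,m,d\}$ and $\{v,z,d\}$. For $j=v$, take those of types $\{u\}$, $\{d\}$, $\{u,m,d\}$ and $\{u,z\}$. In the last two cases, include the basis genes of the added regulators. This proves (i).

*2) Coordinates.* Let $F$ have independent basis rows $g_j$, forming an $L\times M$ matrix $G$. If $F=AP$, the basis genes force each $p_j$ to be a non-zero multiple of $\pi_jG$. Here $\pi_j$ is the unit row vector $e_j$ for hubs and added regulators, and

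$$\pi_j=e_j+x_je_u+y_je_v$$

for the other 28 regulators. Put $U_S=\operatorname{span}(\pi_j:j\in S)$. Then $F\in\mathcal M$ if and only if $F=BG$, where $B$ is the identity on the basis genes and, for some $(x,y)$, each other row $i$ of $B$ lies in $U_{S_i}$.

For the regulator set $S$ of a control gene, a vector $b\in U_S$ satisfies $b_u=\sum_jb_jx_j$ if $u\notin S$, and $b_v=\sum_jb_jy_j$ if $v\notin S$. The sums run over the non-hubs of $S$. Consequently, whenever the denominators are non-zero, the row $b$ of a control gene gives

$$\begin{aligned}
\{d\}:&\quad 1/x_d=b_d/b_u,\qquad y_d/x_d=b_v/b_u,\\
\{v,j,d\}:&\quad x_j/x_d=(b_u/x_d-b_d)/b_j,\\
\{u,m,d\}:&\quad y_m/y_d=(b_v/y_d-b_d)/b_m,\\
\{u,z\}:&\quad y_z=b_v/b_z,\\
\{m,z\}:&\quad x_zy_m/x_m=(b_zy_z-b_v)/(b_z-b_u/x_z).
\end{aligned} \tag{7}$$

*3) The cusp.* Let $c\in(0,\infty)^{55}$ be prescribed values of the quantities in Table I, and write $\xi_w=x_{d_w}\ne0$. The first five lines of the table determine all $x_j,y_j$ from $c$ and the $\xi_w$. The last line then reads

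$$\xi_w=\gamma\,\xi_{w'}\xi_{w''},$$

where $\gamma$ is a Laurent monomial in $c$ that depends on the identity.

By the first eight identities, $\xi_w$ is a positive multiple of $\xi_2^{w/2}$ for even $w$. By the ninth, $\xi_{81}^2$ is a positive multiple of $\xi_2^{81}$. Hence $\xi_2>0$. Let $s=\pm\xi_2^{-1/2}$, with the sign of $\xi_{81}$.

The solutions $(x,y)$ are thus in bijection with the real numbers $s\ne0$. Each $x_j$ and $y_j$ is a positive analytic function of $c$ times $s^{-\omega}$, for some $\omega\in\mathcal W_0=\mathcal W\cup\{0\}$.

*4) No subspace moves to first order in $s$.* The set $\Omega=\mathcal W_0+\mathcal W_0$ contains no two consecutive integers. Indeed, its odd elements are $81+2h$ and its even elements are $2(h'+h'')$, with

$$h,h',h''\in\{0,1,2,3,6,9,18,27,54,81\}.$$

Consecutive elements would require $h'+h''$ to equal $40+h$ or $41+h$, and thus to lie in

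$$\{40,41,42,43,44,46,47,49,50,58,59,67,68,94,95,121,122\}.$$

But the sums $h'+h''\ge40$ are

$$45,54,55,56,57,60,63,72,81,82,83,84,87,90,99,108,135,162 .$$

Let $S$ be any non-empty set of regulators. In the matrix with rows $\pi_j$, $j\in S$, only columns $u$ and $v$ are non-constant. Each maximal minor is therefore a linear combination of $1$, $x_j$, $y_l$ and $x_jy_l$. The Plücker vector of $U_S$ has the form

$$\sum_{\omega\in\Omega}s^{-\omega}\,\Pi_\omega(c),$$

with analytic coefficients.

Choose $c^*$ at which, for every $S$, the coefficient of largest $\omega$ that is not identically zero does not vanish. Multiply the Plücker vector by the corresponding $s^\omega$. The result is analytic, is non-zero at $(0,c^*)$, and has no term linear in $s$. Hence each $U_S(s,c)$ extends analytically to a neighborhood of $(0,c^*)$, with

$$\partial_sU_S(0,c)=0. \tag{8}$$

*5) Local description of $\mathcal M$.* Fix $G_0$ of full row rank. Let $B_0$ be the identity on the basis genes. For the five types in (7), take as its rows the limits, as $s\to0$ with $c=c^*$, of

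$$\pi_d/x_d,\qquad e_j-(x_j/x_d)e_d,\qquad e_m-(y_m/y_d)e_d,\qquad e_z+y_ze_v,$$

$$e_z-(x_z/x_m)e_m+(y_z-x_zy_m/x_m)e_v .$$

These vectors lie in the respective spaces $U_S$, and their limits exist by step 3. For each remaining gene, take any row in $U_{S_i}(0,c^*)$. Put $F_0=B_0G_0$, a matrix of rank $L$.

For every non-basis gene, select $|S_i|$ coordinates onto which $U_{S_i}(0,c^*)$ projects bijectively. Let $\theta$ consist of $c$, the matrix $G$, and values for all the selected coordinates. Define $\Phi(s,\theta)=BG$, where $B$ is the identity on the basis genes and each other row is the vector of $U_{S_i}(s,c)$ with these coordinates.

For the corresponding $\theta_0$, we have $\Phi(0,\theta_0)=F_0$. The map $\Phi$ is analytic near $(0,\theta_0)$ and takes values in $\mathcal M$ for $s\ne0$. In particular $F_0\in\overline{\mathcal M}$. By (8), $\partial_s\Phi(0,\theta)=0$.

For an arbitrary matrix $F$ near $F_0$, let $G$ be its basis rows and put $B=FG^T(GG^T)^{-1}$. Reading (7) from top to bottom defines functions $c(F)$ and $t_w(F)$, where $t_w$ stands for $1/x_{d_w}$. In doing so, each of $1/y_d$ and $1/x_z$ is replaced by the appropriate $t_w$ divided by a coordinate of $c$ that has already been defined.

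Along $\Phi(s,\theta_0)$ we have $c=c^*$ and $t_w\to0$. By the choice of $B_0$, each denominator therefore equals $1$ or a coordinate of $c^*$ at $F_0$. So $t_2(F)$ and $\theta(F)$ are smooth on a full neighborhood of $F_0$, with $t_2(F_0)=0$ and $\theta(F_0)=\theta_0$. Also,

$$t_2(\Phi(s,\theta))=s^2. \tag{9}$$

Since $c(F)$ is positive near $F_0$, steps 2 and 3 show that *every* $F\in\mathcal M$ near $F_0$ has the form

$$F=\Phi(s,\theta(F)),\qquad s\ne0,\quad s^2=t_2(F). \tag{10}$$

*6) Non-existence.* Put $H=\frac12\partial_s^2\Phi(0,\theta_0)$ and $\mathcal T=\operatorname{im}\partial_\theta\Phi(0,\theta_0)$. By (9), the differential of $t_2$ vanishes on $\mathcal T$ and equals $1$ on $H$. The component $n$ of $H$ orthogonal to $\mathcal T$ is therefore non-zero.

Let $r=\|E-F_0\|$ be small, and suppose that $F\in\mathcal M$ is a best fit to $E$. Then $\|E-F\|\le r$ and $\|F-F_0\|\le2r$. By (10), $F=\Phi(s,\theta)$ with $s\ne0$ and $s^2+|\theta-\theta_0|=O(r)$.

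The residual $E-F$ is orthogonal to the image of $\partial_\theta\Phi(s,\theta)$. Because $s\ne0$, it is also orthogonal to

$$\partial_s\Phi(s,\theta)/(2s)=H+O(r^{1/2}).$$

The span of these directions contains a vector $n+O(r^{1/2})$, so $\langle E-F,n\rangle=O(r^{3/2})$. Taylor expansion gives

$$\langle F-F_0,n\rangle=s^2\|n\|^2+O(r^{3/2}).$$

Adding the two estimates, we obtain $\langle E-F_0,n\rangle\ge-Cr^{3/2}$ for a constant $C$. Hence, for some $\delta>0$, no ML estimate exists on the open set

$$\big\{E:\ \|E-F_0\|<\delta,\quad \langle E-F_0,n\rangle<-C\|E-F_0\|^{3/2}\big\}. \tag{11}$$

This set contains $F_0-\varepsilon n$ for small $\varepsilon>0$, which proves (ii).

Products of a non-redundant $A$ and a full-rank $P$ are dense in $\overline{\mathcal M}$. Choose them with $\|A_\sigma P_\sigma-F_0\|\le\sigma^2$. On the event $\langle\Gamma,n\rangle<0$, which has probability $1/2$, the matrix $A_\sigma P_\sigma+\sigma\Gamma$ lies in (11) for all small $\sigma$. Fatou's lemma gives (iii). ∎

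*Remark:* The large weights are needed only to accommodate arbitrary added genes. The set $\mathcal W=\{2,3,4,6\}$, with identities $4=2+2$, $6=4+2$ and $6=3+3$, gives a network with 12 regulators and 31 genes. For each of its control genes, the exponents in step 4 form a set $\{0\}$, $\{0,w\}$ or $\{0,w',w'',w\}$. The largest exponent exceeds the others by at least two, so (8) holds for these genes. Conclusions (i)–(iii) therefore hold for this smaller network itself.

### C. Proof of Theorem 3

If the fan-in is one, then $\mathcal M$ consists of the matrices whose blocks of rows, one block per regulator, each have rank at most one. This is a closed cone. A best fit $F$ therefore exists, and $\|F\|\le\|E\|$. Since $\kappa\le|F|$, part (i) follows.

For (ii), we find a point at which $\overline{\mathcal M}$ is smooth and the matrices missing from $\mathcal M$ include a real hypersurface. The next lemma supplies the real points. In it, $\alpha$ is a row vector.

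*Lemma 3 (A Real Eigenvector):* Let $C$ be a real $k\times k$ matrix, with $k\ge2$. For a non-empty open set of $\alpha\in\mathbb R^k$, the matrix

$$\Lambda(\alpha)=\operatorname{diag}(\alpha)\,C-\operatorname{diag}(\alpha C)$$

has a real eigenvector whose coordinates sum to zero.

*Proof:* The columns of $\Lambda(\alpha)$ sum to zero, so it acts on the space $\mathcal H$ of zero-sum vectors. Eigenvalues below refer to this action and are counted with algebraic multiplicity. If $\alpha_j=0$, the $j$th coordinate functional is a left eigenvector with eigenvalue $-(\alpha C)_j$. Any $k-1$ coordinate functionals are independent on $\mathcal H$.

Call a non-empty proper set $J$ of indices *good* if, for some $\alpha$ vanishing on $J$, the numbers $-(\alpha C)_j$, $j\in J$, all equal an eigenvalue $\mu$ of multiplicity exactly $|J|$. For $\alpha=e_1$, the eigenvalues are $-c_{1j}$, $j\ne1$, and their level sets are good.

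Take a minimal good set $J$. If $|J|=1$, then $\mu$ is a simple real eigenvalue, and it remains real for nearby $\alpha$.

Otherwise, fix any index $l$ and replace $\alpha$ by $\alpha+\varepsilon e_l$, with $\varepsilon\ne0$ small. Exactly $|J|$ eigenvalues lie near $\mu$. They comprise the numbers $\mu-\varepsilon c_{lj}$, $j\in J\setminus\{l\}$, and at most one more. If $c_{lj}$ took two values on $J\setminus\{l\}$, one of its level sets would be a smaller good set. Hence every row $l$ of $C$ is constant on $J\setminus\{l\}$.

Now $\Lambda(e_l)e_j=c_{lj}(e_l-e_j)$. For distinct $j,j'\in J$, it follows that $e_j-e_{j'}$ is an eigenvector of every $\Lambda(e_l)$, and hence of every $\Lambda(\alpha)$. ∎

*1) A smooth part of the closure.* Let $X^\circ$ be the set of column spaces of the rank-$L$ matrices in $\mathcal A$, and let $X$ be its closure in the real Grassmannian. Number the genes so that $S=S_1$ has at least two elements. Let $\alpha$ denote the first row of $A$, and let $A'$, with columns $a'_j$, denote the remaining rows. Let $W_j\subseteq\mathbb R^{N-1}$ be the coordinate subspace in which $a'_j$ is allowed to lie.

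An $L$-dimensional space $V\not\subseteq\{0\}\times\mathbb R^{N-1}$ is described by a pair $(K,u)$. Here $K=V\cap\mathbb R^{N-1}$ has dimension $L-1$, and $u\in\mathbb R^{N-1}/K$ is the class of the vectors $y$ with $(1,y)\in V$. Put

$$U(K)=\Big(\bigcap_{j\in S}(K+W_j)\Big)\Big/K,$$

and consider the condition

$$K\cap W_j=0\quad(j\in S),\qquad \dim(K\cap W_l)=1\quad(l\notin S). \tag{12}$$

Under (12), each $u\in U(K)$ has a unique representative $\ell_j(u)\in W_j$ for each $j\in S$. Define $A(K,u)\in\mathcal A$ as follows. Its column $j\in S$ is $(1,\ell_j(u))$, and its column $l\notin S$ spans $\{0\}\times(K\cap W_l)$. Up to scale, these are the only vectors of $V$ with the prescribed supports. Thus

$$V\in X^\circ\iff\operatorname{rank}A(K,u)=L. \tag{13}$$

Let $A$ be non-redundant, with $\alpha_j\ne0$ for $j\in S$. Its column space has coordinates

$$K(A)=\{A'c:\alpha c=0\},\qquad u_0=a'_j/\alpha_j \bmod K(A)\quad\text{for every }j\in S.$$

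In particular $u_0\in U(K(A))$, and non-redundancy gives (12).

The complex Zariski closure $\mathcal K$ of these spaces $K(A)$ is irreducible and defined over $\mathbb R$. It has a dense Zariski open subset on which the following all hold:

- $\mathcal K$ is smooth and (12) is satisfied;
- $\dim U(K)$ takes its minimum value $d$;
- $A(K,u)$ has rank $L$ for some, and hence almost every, $u\in U(K)$.

Let $\mathcal K_0$ be the manifold of real points of this subset. It contains $K(A)$ for almost every $A$. The set

$$Y=\{(K,u):K\in\mathcal K_0,\ u\in U(K)\}$$

is a smooth vector bundle over $\mathcal K_0$. By (13), the semialgebraic set $\Delta=Y\setminus X^\circ$ has measure zero in $Y$, so $Y\subseteq X$.

Conversely, every point $(K,u)$ of $X$ is a limit of column spaces of generic matrices $A$, which lie in $Y$. Hence $K\in\mathcal K$, and $(K,u)\in Y$ whenever $K\in\mathcal K_0$. Thus the manifold $Y$ is relatively open in $X$.

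*2) The set $\Delta$ has codimension one.* Fix $A'$ such that, for almost every $\alpha$, the matrix $A$ is non-redundant and $K=K(A)$ lies in $\mathcal K_0$. Almost every $A'$ qualifies. For $j\in S$ we have $K+W_j=\operatorname{col}A'+W_j$. Therefore

$$U(K)=\tilde U/K,\qquad \tilde U=\bigcap_{j\in S}(\operatorname{col}A'+W_j),$$

and $\tilde U$ does not depend on $\alpha$.

Fix $b\in\tilde U$, and choose $c_j\in\mathbb R^L$ with $b+A'c_j\in W_j$ for $j\in S$. Since $A'c\equiv(\alpha c)u_0$ modulo $K$, we have

$$\ell_j(b+\tau u_0)=b+A'c_j+(\tau-\alpha c_j)\,a'_j/\alpha_j .$$

Let $C$ be the $S\times S$ matrix with entries $c_{lj}=(c_j)_l$. For $\beta\in\mathbb R^S$ with zero sum, the last formula gives

$$\sum_{j\in S}\beta_j\big(1,\ell_j(b+\tau u_0)\big)=(0,A'\gamma),\qquad \alpha_l\gamma_l=\big((\Lambda(\alpha)+\tau I)\beta\big)_l\quad(l\in S).$$

By Lemma 3, for an open set of $\alpha$ there are real $\tau$ and $\beta\ne0$ for which $\gamma$ vanishes on $S$. The left side is then a combination of the columns $l\notin S$, so $A(K,b+\tau u_0)$ is singular. In other words, the line $b+\mathbb Ru_0$ meets the fiber $\Delta_K$ of $\Delta$ over $K$.

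This holds for every $b\in\tilde U$. By Fubini's theorem, there is a set of $\alpha$ of positive measure for which $\Delta_K+\mathbb Ru_0$ has positive measure in $U(K)$. For these $\alpha$, we have $\dim\Delta_K\ge d-1$.

Varying $A'$, the same inequality holds for a set of $A$ of positive measure. The semialgebraic set $\{K\in\mathcal K_0:\dim\Delta_K\ge d-1\}$ is therefore Zariski dense in $\mathcal K$, and has full dimension. Thus $\dim\Delta=\dim Y-1$, and $\Delta$ contains a smooth hypersurface of $Y$.

*3) The tail.* Choose an $N\times M$ matrix $F^*$ whose column space lies on this hypersurface. On the manifold of rank-$L$ matrices, the column space map is a submersion. Near $F^*$, therefore, $\overline{\mathcal M}$ is a smooth manifold, $\mathcal M$ has full measure in it, and the hypersurface lifts to a hypersurface $\tilde\Delta$.

On this manifold, normalize the columns of $A(K,u)$ to obtain a smooth matrix $A(F)$, which is singular on $\tilde\Delta$. Writing $\sigma_L$ for the $L$th singular value, we have

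$$\sigma_L(A(F))\le C_1\operatorname{dist}(F,\tilde\Delta).$$

Every factorization of such an $F\in\mathcal M$ can be rescaled to the form $F=A(F)P$. Then

$$\sigma_L(F)\le\sigma_L(A(F))\,|P|\le\sqrt L\,\sigma_L(A(F))\,\kappa .$$

Since $\sigma_L(F)$ is bounded below near $F^*$, it follows that $\kappa\ge c_1/\operatorname{dist}(F,\tilde\Delta)$ for some $c_1>0$.

By the tubular neighborhood theorem, each $E$ near $F^*$ has a unique nearest point in $\overline{\mathcal M}$, and this projection is a smooth submersion. The gaussian density of $E$ is bounded below there. Hence, for small $\varepsilon$, the nearest point lies within $\varepsilon$ of $\tilde\Delta$ with probability at least $c_2\varepsilon$, where $c_2>0$. Outside a null event, this point belongs to $\mathcal M$. Taking $\varepsilon=c_1/(2t)$ proves (ii). ∎
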